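\documentclass[journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tP}{\mathrm{P}}
\newcommand{\tE}{\mathrm{E}}
\newcommand{\tH}{\mathrm{H}}
\newcommand{\tI}{\mathrm{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cmpl}{\mathrm{c}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Connection state overhead in dynamic networks of arbitrary topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a node that keeps track of its connected neighbourhood in a network whose links are independent stationary finite-state Markov chains. Ajanki and Knowles computed the entropy rate of this information for a line of identical open/closed links, and left other topologies open.

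We obtain the exact rate, and a recursion for upper and lower bounds, on every graph. The result covers every message that records an adaptive search of finite expected size, such as the open cluster or the shortest path tree of the node. In finite networks with positive transition probabilities, these are precisely the messages for which our series is exact. On the line we find the exact asymptotics of the gap between the bounds, which decays with twice the previously known exponent.

For coarser messages, such as the set of reachable nodes, the bounds still converge exponentially, provided that the transition probabilities are bounded below and the size of the search has a second moment. This covers the whole subcritical phase of every transitive graph.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{node} that routes data over unreliable links has to be told, again and again, which part of the network it can reach. The least bandwidth that these updates can occupy is the entropy rate of the sequence of updates. This sequence is a hidden Markov process, in general with infinitely many hidden components, and entropy rates of such processes are rarely known exactly.

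Ajanki and Knowles \cite{AK} solved the problem for a linear network, in a model that they attribute to Dey. Each link opens with probability $u$ and closes with probability $d$ per time step. Their main theorem is a recursion for lower and upper bounds $\sL_j,\sU_j$ on the rate. It gives a series for the rate and the estimate $\sU_j-\sL_j\le C\abs{1-u-d}^j$. They suggest larger link state spaces as a likely extension and single out other topologies as a much harder one.

In this paper we carry out both extensions. We call a message a \emph{report} if it lists the states of an adaptively chosen set of links; the open cluster of a node is an example on every graph. Our main result, Theorem~\ref{thm:main}, gives the recursion and the series for all reports of finite expected size. The links may have any finite number of states and need not be identical or reversible. The proof in \cite{AK} splits according to whether the current path length exceeds the recent ones, which uses the order of the line. We instead assign the entropy to individual links. We then prove the following.
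\begin{itemize}
\item[(i)] In a finite network with positive transition probabilities, a series of the same form bounds the rate of every message, with equality only for reports (Theorem~\ref{thm:converse}).
\item[(ii)] For the links of \cite{AK}, the series remains exact when path information travels one link per time step, on every finite graph and under a summability condition on infinite ones (Theorem~\ref{thm:speed}).
\item[(iii)] For the links of \cite{AK} and reports of finite expected size, the gap is $O(\abs{1-u-d}^{2j})$. On the line we determine it up to a factor $1+o(1)$ (Theorem~\ref{thm:rate}).
\item[(iv)] The bounds converge exponentially for every function of a report, if the size of the report has a second moment and the transition probabilities are bounded below (Theorem~\ref{thm:summary}).
\end{itemize}
As an application we find the order of the overhead near a continuous percolation transition on a transitive graph.

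The information-theoretic study of protocol overhead goes back to Gallager \cite{Gallager}. Cika et al.\ \cite{Cika} bound the entropy rate of a wireless network in which all links are observed. We know of no exact result for the connected neighbourhood beyond \cite{AK}. For a \emph{single} Markov chain sampled at independent times, a series over the sampling gaps is known; see Gemelos and Weissman \cite{GW} for memoryless erasures, and Ku{\l}aga-Przymus and Lema\'nczyk \cite{KL} for stationary sampling. In our problem the chains generate each other's sampling times. The bounds $\sL_j,\sU_j$ are due to Birch \cite{Birch}, who proved exponential convergence for finite chains with positive transitions; Travers \cite{Travers} weakened the positivity assumption. These results need a finite hidden state space. With infinitely many components a hidden Markov model may fail to forget its initial state even under strong mixing assumptions \cite{RvH}.

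Section~\ref{sec:model} describes the links and the messages. Section~\ref{sec:cost} contains the exact results, Section~\ref{sec:conv} treats convergence, and Section~\ref{sec:crit} the percolation threshold. Three lemmas are proved in the appendices.

\section{The model}\label{sec:model}

Let $\cE$ be a finite or countable set of links and $\Sigma$ a finite set of at least two states. The state of link $e$ is a stationary Markov chain $X(e)=\{X_t(e):t\in\Z\}$ on $\Sigma$, with transition probabilities $T_e(a,b)$ and marginal law $\pi_e$. Different links are independent. We write $X_t\in\Sigma^{\cE}$ for the state of the network and $\bT$ for its transition operator. Logarithms are natural.

Two further assumptions are made only where stated. The links are \emph{$\alpha$-positive} if $T_e(a,b)\ge\alpha>0$ for all $e,a,b$. The \emph{binary model} is that of \cite{AK}: $\Sigma=\{0,1\}$, where $1$ means open, and $T_e(0,1)=u$, $T_e(1,0)=d$ for all $e$, with $u,d\in(0,1)$. In this case we put
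\[
U:=\frac{u}{u+d},\qquad D:=1-U,\qquad \lambda:=1-u-d .
\]

\subsection{Reports and their summaries}

A \emph{stopping set} is a measurable map $x\mapsto Q(x)\subset\cE$ on $\Sigma^{\cE}$ such that
\begin{equation}\label{eq:stop}
y=x\text{ on }Q(x)\quad\Longrightarrow\quad Q(y)=Q(x).
\end{equation}
The links inspected by any deterministic adaptive search form such a set. With $Q_t:=Q(X_t)$, the associated \emph{report} and its expected size are
\[
M_t:=\bigl(Q_t,\,X_t|_{Q_t}\bigr),\qquad \chi:=\tE\abs{Q_0}.
\]
We say that $e$ is \emph{read} at time $t$ if $e\in Q_t$. A \emph{summary} of $M$ is a process $F_t=\phi(M_t)$, for a fixed function $\phi$.

Suppose that $\cE$ is the edge set of a locally finite graph with a distinguished node $o$, and that the links are open or closed. Let $K_t$ be the set of nodes joined to $o$ by an open path at time $t$.
\begin{itemize}
\item[(a)] The links with an endpoint in $K_t$ form a stopping set. Its report, the \emph{cluster report}, is equivalent to the open cluster of $o$ viewed as a subgraph.
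\item[(b)] Run a breadth-first search from $o$ with a fixed order of links, inspecting a link only if its far end has not yet been reached. The report is equivalent to the resulting shortest path tree, since the search can be replayed from the tree.
\item[(c)] The set $K_t$ is a summary of both reports. On a tree it is equivalent to them.
\end{itemize}
On the half-line all three messages reduce to the length of the open path starting at $o$. This is the stationary version of the message of \cite{AK}.

Replacing $X_t(e)$ by $X_{t-\delta(e)}(e)$, for fixed delays $\delta(e)$, does not change the law of $X$. As in \cite{AK}, this accounts for a finite propagation speed on a tree. Delays on graphs with cycles are treated in Section~\ref{sec:speed}.

We shall use two standard consequences of \eqref{eq:stop}, familiar from the analysis of decision trees (see e.g.\ \cite{OSSS}).

\begin{lemma}\label{lem:stop}
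(i) If $(A,a)$ is a value of a report, then the set of configurations producing it is the cylinder $\{x:x|_A=a\}$.

(ii) Whether $e\in Q(x)$ does not depend on $x(e)$.
\end{lemma}

\begin{IEEEproof}
Part (i) restates \eqref{eq:stop}. For (ii), let $x$ and $y$ differ only at $e$. If $e\notin Q(x)$, then $Q(y)=Q(x)$, so $e\notin Q(y)$. The same holds with $x$ and $y$ exchanged.
\end{IEEEproof}

\subsection{Entropies of sampled links}

For $k\in\N$ and finite $A\subset\Z$ define
\begin{gather*}
h_k(e):=\tH\bigl(X_k(e)\,|\,X_0(e)\bigr),\qquad h_\infty(e):=\tH\bigl(X_0(e)\bigr),\\
\Phi_e(A):=\tH\bigl(X_t(e):t\in A\bigr),\\
\Phi^0_e(A):=\tH\bigl(X_t(e):t\in A\,\big|\,X_0(e)\bigr).
\end{gather*}
The numbers $h_k(e)$ are explicit: they are the $\pi_e$-averages of the entropies of the rows of $T_e^k$.

A \emph{schedule} is a family $S=\{S(e):e\in\cE\}$ of stationary random subsets of $\Z$ with $\sum_e\tP[0\in S(e)]<\infty$. Set
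\begin{align*}
p_j(e)&:=\tP\bigl[S(e)\cap[-j,0]=\{0\}\bigr],&& j\ge0,\\
r_j(e)&:=p_{j-1}(e)-p_j(e),&& j\ge1 .
\end{align*}
Thus $r_j(e)$ is the probability that $-j$ and $0$ are consecutive points of $S(e)$. The \emph{cost} of the schedule is
\begin{equation}\label{eq:cost}
\sS(S):=\sum_{e\in\cE}\sum_{j=1}^\infty r_j(e)\,h_j(e).
\end{equation}
We abbreviate $S_n(e):=S(e)\cap[1,n]$. For one link, the next lemma is essentially the computation of \cite{GW,KL}.

\begin{lemma}\label{lem:gaps}
For every schedule,
\[
\sum_e\tE\,\Phi_e(S_n(e))=\sum_{j=1}^n a_j,\quad
\sum_e\tE\,\Phi^0_e(S_n(e))=\sum_{j=1}^n b_j,
\]
where
\begin{align*}
a_j&:=\sum_e\Bigl[\sum_{k<j}r_k(e)h_k(e)+p_{j-1}(e)h_\infty(e)\Bigr],\\
b_j&:=\sum_e\Bigl[\sum_{k<j}r_k(e)h_k(e)+p_{j-1}(e)h_j(e)\Bigr].
\end{align*}
As $j\to\infty$, we have $\sum_ep_j(e)\to0$ and $a_j,b_j\to\sS(S)$.
\end{lemma}

\begin{IEEEproof}
Pass from $S_{j-1}(e)$ to $S_j(e)$. Nothing changes unless $j\in S(e)$. For $k<j$, with probability $r_k(e)$ the point $j$ is added and its predecessor is $j-k$. By the Markov property both $\Phi_e$ and $\Phi_e^0$ then grow by $h_k(e)$. With probability $p_{j-1}(e)$ we have $S_j(e)=\{j\}$, and they grow by $h_\infty(e)$ and $h_j(e)$ respectively. This proves the identities.

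The events $\{S(e)\cap[t-j,t]=\{t\}\}$, $0\le t\le j$, are disjoint, so $p_j(e)\le 1/(j+1)$. Since $p_j(e)\le p_0(e)$ and $h_k(e)\le h_\infty(e)\le\log\abs\Sigma$, the limits follow by dominated convergence.
\end{IEEEproof}

\section{Overhead cost: the exact entropy rate}\label{sec:cost}

Let $F_t$ be a fixed function of $X_t$ with $\tH(F_0)<\infty$. Its overhead cost and Birch's bounds are
\begin{align*}
\sH(F)&:=\lim_{n\to\infty}\tfrac1n\,\tH(F_1,\dots,F_n),\\
\sU_j(F)&:=\tH(F_j\,|\,F_1,\dots,F_{j-1}),\\
\sL_j(F)&:=\tH(F_j\,|\,F_1,\dots,F_{j-1},X_0).
\end{align*}
By stationarity $\sU_j$ decreases to $\sH(F)$. By the Markov property, conditioning also on $F_0,F_{-1},\dots$ does not change $\sL_j$. Hence $\sL_j\le\sH(F)\le\sU_j$.

\subsection{A recursion for arbitrary networks}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $M$ be a report with $\chi<\infty$, and let $p_j(e),r_j(e)$ belong to the schedule $S(e):=\{t:e\in Q_t\}$. The bounds for $M$ satisfy
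\begin{subequations}\label{eq:rec}
\begin{align}
\sL_{j+1}&=\sL_j+\sum_e p_j(e)\bigl[h_{j+1}(e)-h_j(e)\bigr],\\
\sU_{j+1}&=\sL_j+\sum_e p_j(e)\bigl[h_\infty(e)-h_j(e)\bigr],
\end{align}
\end{subequations}
with $\sL_1=\sum_ep_0(e)h_1(e)$ and $\sU_1=\sum_ep_0(e)h_\infty(e)$. Both converge to
\begin{equation}\label{eq:main}
\sH(M)=\sum_{e\in\cE}\sum_{j=1}^\infty r_j(e)\,h_j(e).
\end{equation}
\end{theorem}

In words, each reading of a link costs the entropy of that link given its previous reading. There is no additional cost for saying which links were read.

The proof rests on the following identity for stopping sets in space-time, which are defined by \eqref{eq:stop} with $\Z\times\cE$ in place of $\cE$. Likelihoods of adaptively sampled chains are factorised in a similar way in the theory of restless bandits \cite{KRT}. The additional point here is that the sampling times of a link are independent of its whole trajectory.

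\begin{lemma}\label{lem:factor}
Let $R\subset\Z\times\cE$ be an almost surely finite stopping set. Suppose that for each $e$ the set $R(e):=\{t:(t,e)\in R\}$ is a function of the chains $X(e')$, $e'\ne e$. Then
\[
\tH(R,X|_R)=\sum_e\tE\,\Phi_e(R(e)),
\]
and likewise $\tH(R,X|_R\,|\,X_0)=\sum_e\tE\,\Phi^0_e(R(e))$.
\end{lemma}

\begin{IEEEproof}
For finite $A\subset\Z$ and a trajectory $\xi\in\Sigma^\Z$ let
\[
\iota_e(A,\xi):=-\log\tP[X_t(e)=\xi_t\text{ for all }t\in A]\ \ge0 .
\]
By Lemma~\ref{lem:stop}(i), each value of $(R,X|_R)$ is taken on a cylinder. The probability of a cylinder is a product over links. Therefore
\[
\tH(R,X|_R)=\tE\sum_e\iota_e\bigl(R(e),X(e)\bigr).
\]
Now $R(e)$ is independent of $X(e)$, and $\tE\,\iota_e(A,X(e))=\Phi_e(A)$ for fixed $A$. This gives the first identity. Given $X_0$, the probability of a cylinder is again a product, whose factor at $e$ is conditioned on $X_0(e)$ only. The second identity follows by the same argument, with the probability in $\iota_e$ conditioned on $X_0(e)=\xi_0$.
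\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The set
\[
R:=\{(t,e):1\le t\le n,\ e\in Q_t\}
\]
is an almost surely finite stopping set, and $(R,X|_R)$ is a relabelling of $(M_1,\dots,M_n)$. Applying Lemma~\ref{lem:stop}(ii) at each time shows that $R(e)=S_n(e)$ is a function of the other links. Lemmas~\ref{lem:factor} and~\ref{lem:gaps} give
\begin{align*}
\tH(M_1,\dots,M_n)&=a_1+\dots+a_n,\\
\tH(M_1,\dots,M_n\,|\,X_0)&=b_1+\dots+b_n .
\end{align*}
By the chain rule $\sU_j=a_j$ and $\sL_j=b_j$. Subtracting and using $r_j=p_{j-1}-p_j$ yields \eqref{eq:rec}. The limit is given by Lemma~\ref{lem:gaps}.
\end{IEEEproof}

To recover the main theorem of \cite{AK}, let $\ell_t$ be the length of the open path on the half-line. Link $m+1$ is read when $\ell_t\ge m$. So for $j\ge1$ we have $\sum_ep_j(e)=\tE(\ell_0-\ell^*)^+$, where $\ell^*:=\max\{\ell_{-1},\dots,\ell_{-j}\}$. The event $\{\ell^*=m<\ell_0\}$ involves only the first $m+1$ links, and given this event $\ell_0-m$ is geometric with mean $1/D$. Hence
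\[
\sum_ep_j(e)=\frac1D\,\tP[\ell_0>\ell^*],\qquad \sum_ep_0(e)=\frac1D ,
\]
which are the coefficients found in \cite{AK}.

The coefficients are equally explicit for the cluster report of the binary model on any tree with $\chi<\infty$. A link $e$ separated from $o$ by $m$ links is read exactly when these are all open. Such times form a renewal process, so that
\begin{equation}\label{eq:renewal}
U^mq_j=\sum_{k=1}^j r_k(e)\,q_{j-k},\qquad q_k:=(U+D\lambda^k)^m .
\end{equation}
This is the renewal equation of \cite[Appendix~A]{AK}, and it determines the $r_k(e)$ successively.

On a general graph the coefficients are connection probabilities, and one should not expect a fast exact algorithm. Indeed, for $u=d=1/2$ the cluster report has rate $\chi\log2$. Attaching a pendant link to a node $v$ raises $\chi$ by $\tP[v\in K_0]$, whose computation is \#P-hard \cite{Valiant}.

\subsection{The range of validity of the series}

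Every message has a natural schedule. Call $e$ \emph{pivotal} for a function $f$ at $x$ if $f$ is not constant on the configurations that agree with $x$ outside $e$. For a report, the pivotal links are exactly the links that are read.

\begin{theorem}\label{thm:converse}
Let $\cE$ be finite and the links $\alpha$-positive. Let $F_t=f(X_t)$ for an arbitrary function $f$, and let $S(e)$ be the set of times $t$ at which $e$ is pivotal for $f$ at $X_t$. Then
\[
\sH(F)\le\sS(S).
\]
Equality holds if and only if all level sets of $f$ are cylinders, that is, $F$ is a report up to relabelling.
\end{theorem}

\begin{IEEEproof}
If the level sets are cylinders, their fixed coordinates define a stopping set, and Theorem~\ref{thm:main} gives equality.

For general $f$ we start as in the proof of Han's inequality \cite{Han}. Put $\underline F:=(F_1,\dots,F_n)$ and $Y_e:=(X_1(e),\dots,X_n(e))$. Let $G_e$ consist of all $Y_{e'}$, $e'\neq e$, and of the values $X_t(e)$, $t\in S_n(e)$. The set $S_n(e)$ is a function of the $Y_{e'}$, $e'\ne e$, so the mutual information $\tI(Y_e;G_e)$ equals $\tE\,\Phi_e(S_n(e))$. Moreover $G_e$ determines $\underline F$. For any ordering of $\cE$, the chain rule and independence give
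\[
\tI(Y_e;G_e)=\tI(Y_e;\underline F\,|\,Y_{<e})+\tI(Y_e;G_e\,|\,\underline F,Y_{<e}).
\]
The first terms on the right sum to $\tH(\underline F)$. Any link $e$ may be put first, so
\begin{equation}\label{eq:deficit}
\sum_{e'}\tE\,\Phi_{e'}(S_n(e'))-\tH(\underline F)\ \ge\ \tI(Y_e;G_e\,|\,\underline F)\ \ge\ 0 .
\end{equation}
With Lemma~\ref{lem:gaps} this proves the inequality.

Suppose that a level set $L$ is not a cylinder. Then some coordinate $e$ that is not constant on $L$ is pivotal at some $x\in L$. Otherwise $L$ would be invariant under changes of each non-constant coordinate, and hence a cylinder. Choose $y\in L$ with $y(e)\ne x(e)$, and put $\beta:=\alpha^{\abs\cE}$.

Condition on a value of $\underline F$ in which $f(x)$ occurs $\nu$ times, and let $t$ be one of these times. Given also all $X_s$, $s\ne t$, the state $X_t$ equals a prescribed $z\in L$ with probability
\[
\frac{\bT(X_{t-1},z)\,\bT(z,X_{t+1})}{\sum_{z'\in L}\bT(X_{t-1},z')\,\bT(z',X_{t+1})}\ \ge\ \beta^2 .
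\]
Let $X,X'$ be independent samples from the law conditioned on $\underline F$. The pair $(Y_e,G_e)$ is always consistent, in the sense that both members give the same states to $e$ at the pivotal times recorded in $G_e$. The pair $(Y'_e,G_e)$ is distributed as the product of the marginals. It is inconsistent as soon as $X_t=x$ and $X'_t=y$ at one of the $\nu$ times, so it is consistent with probability at most $(1-\beta^4)^\nu$.

By data processing for relative entropy, the mutual information under our conditioning is at least $-\nu\log(1-\beta^4)\ge\nu\beta^4$. Since $\tE\,\nu\ge n\beta$, \eqref{eq:deficit} gives $\sH(F)\le\sS(S)-\beta^5$.
\end{IEEEproof}

For example, the inequality is strict for $K_t$ on every finite connected graph with a cycle. On the level set where all nodes are reachable, only the bridges are constant, and the bridges alone do not connect the graph.

\subsection{Finite propagation speed on graphs with cycles}\label{sec:speed}

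Consider the binary model on a locally finite graph, and let information cross one open link per time step. Each node $v$ keeps a list $V_t(v)$ of routes. It contains the empty path, and every path $e\gamma$ such that $e=vw$ is open at time $t$ and $\gamma\in V_{t-1}(w)$ avoids $v$. On the half-line this is the protocol of \cite{AK}. Unfolding the recursion, $V_t:=V_t(o)$ is the set of self-avoiding paths $(e_1,\dots,e_k)$ from $o$ with
\[
X_{t+1-i}(e_i)=1,\qquad 1\le i\le k .
\]
One link may now be seen with several different delays in the same message, so the delays cannot be removed by shifting time.

Say that a self-avoiding path $(e_1,\dots,e_k)$ from $o$ is \emph{tested} at time $t$ if $(e_1,\dots,e_{k-1})\in V_t$. The test \emph{reads} the point $(t+1-k,e_k)$. Let $S(e)$ be the set of $s$ such that $(s,e)$ is read by some test at some time.

\begin{theorem}\label{thm:speed}
Let $c_k$ be the number of self-avoiding paths of length $k$ from $o$. If $\sum_kc_kU^k<\infty$, in particular if the graph is finite, then $\sH(V)=\sS(S)$.
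\end{theorem}

\begin{IEEEproof}
A given path of length $k$ is tested at a given time with probability $U^{k-1}$. Hence $S$ is a schedule, and the set $R$ of points read by the tests at times $1,\dots,n$ is almost surely finite. By induction on the path length, a history that agrees with $X$ on $R$ produces the same tests at these times, with the same outcomes. So $R$ is a stopping set, and $(R,X|_R)$ and $(V_1,\dots,V_n)$ determine each other.

Since paths are self-avoiding, whether a path is tested does not depend on the trajectory of its last link. Thus Lemma~\ref{lem:factor} applies, and
\[
\tH(V_1,\dots,V_n)=\sum_e\tE\,\Phi_e(R(e)).
\]
We have $\abs{\Phi_e(A)-\Phi_e(B)}\le\abs{A\triangle B}\log 2$. Each point of $R(e)\triangle S_n(e)$ is read by a test for which exactly one of $t$ and $t+1-k$ lies in $[1,n]$. For a given path there are at most $2\min\{k,n\}$ such $t$. Replacing $R(e)$ by $S_n(e)$ therefore changes the sum by at most
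\[
2\log2\sum_k\min\{k,n\}\,c_kU^{k-1}=o(n).
\]
Lemma~\ref{lem:gaps} completes the proof.
\end{IEEEproof}

\section{Speed of convergence of the bounds}\label{sec:conv}

\subsection{Reports}

The proof of Theorem~\ref{thm:main} identifies the gap between the bounds:
\begin{equation}\label{eq:gap}
\sU_j-\sL_j=\sum_ep_{j-1}(e)\;\tI\bigl(X_0(e);X_j(e)\bigr).
\end{equation}
To evaluate it on the half-line we need the function
\[
\Psi(s):=\sum_{m\in\Z}sU^m\exp(-sU^m),\qquad s>0 .
\]
It is continuous and positive, and $\Psi(Us)=\Psi(s)$. So it is bounded away from zero and infinity.

\begin{lemma}\label{lem:line}
For the cluster report of the binary model on the half-line, $j\sum_ep_{j-1}(e)-\Psi(j)\to0$ as $j\to\infty$.
\end{lemma}

The proof is given in Appendix~\ref{app:line}.

\begin{theorem}\label{thm:rate}
In the binary model, every report with $\chi<\infty$ satisfies
\[
\sU_j-\sL_j\le\chi\,\lambda^{2j},\qquad j\in\N .
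\]
For the linear network of \cite{AK} we have, as $j\to\infty$,
\[
\sU_j-\sL_j=\bigl(\Psi(j)+o(1)\bigr)\frac{\lambda^{2j}}{2j}.
\]
\end{theorem}

\begin{IEEEproof}
Let $\psi(a):=(a-U)/\sqrt{UD}$. The law of $(X_0(e),X_j(e))$ has density $1+\zeta$ with respect to $\pi_e\otimes\pi_e$, where $\zeta(a,b)=\lambda^j\psi(a)\psi(b)$. Under $\pi_e\otimes\pi_e$ the variable $\zeta$ has mean $0$ and second moment $\lambda^{2j}$. The mutual information $I_j:=\tI(X_0(e);X_j(e))$ is the mean of $(1+\zeta)\log(1+\zeta)$. From $\log(1+\zeta)\le\zeta$ and from Taylor's formula we get
\begin{equation}\label{eq:I}
I_j\le\lambda^{2j},\qquad I_j=\tfrac12\lambda^{2j}\bigl(1+O(\abs\lambda^j)\bigr).
\end{equation}
Insert this in \eqref{eq:gap}, and use $\sum_ep_{j-1}(e)\le\chi$ and Lemma~\ref{lem:line} respectively.
\end{IEEEproof}

\subsection{Summaries}

For a summary the links are in general dependent given the messages, and \eqref{eq:gap} is not available. Nevertheless the convergence remains exponential, with constants that do not depend on the number of links.

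\begin{theorem}\label{thm:summary}
Let the links be $\alpha$-positive, and let $M$ be a report with $\tE\abs{Q_0}^2<\infty$. There are $c=c(\alpha,\chi)>0$ and $C=C(\alpha,\tE\abs{Q_0}^2)$ such that every summary $F$ of $M$ satisfies
\[
\sU_j(F)-\sL_j(F)\le C\exp(-cj),\qquad j\in\N .
\]
\end{theorem}

We need two lemmas, whose proofs are in Appendices~\ref{app:hyper} and~\ref{app:cut}. The first is a standard consequence of hypercontractivity. It is used in the proof of the second, and again in Section~\ref{sec:crit}.

\begin{lemma}\label{lem:hyper}
For $\alpha$-positive links there is $\eta=\eta(\alpha)\in(0,1/2)$ such that, for all measurable $A\subset\Sigma^\cE$ and $g\ge0$ and all $j\in\N$,
\begin{align}
\tP[X_0\in A,\ X_j\in A]&\le\tP[X_0\in A]^{1+\eta},\label{eq:two}\\
\tE\prod_{s=1}^jg(X_s)^\eta&\le\bigl(\tE\,g(X_0)\bigr)^{\eta j}.\label{eq:many}
\end{align}
\end{lemma}

Fix $j$ and put $Y:=(F_1,\dots,F_{j-1})$. Sample $Y$, and then two independent copies $X,X'$ of $(X_0,\dots,X_j)$ from the conditional law given $Y$. Each copy has the original law. Primes refer to the second copy.

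\begin{lemma}\label{lem:cut}
Under the assumptions of Theorem~\ref{thm:summary} there is an event $\Gamma$, on an extension of the probability space, such that
\begin{itemize}
\item[(i)] $(X_0,Y,F_j)$ and $(X_0,Y,F_j')$ have the same law on $\Gamma$;
\item[(ii)] $\tP[\Gamma^\cmpl]\le2\exp(-c_0j)$, where $c_0=c_0(\alpha,\chi)>0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:summary}]
Let $\varepsilon:=\tP[\Gamma^\cmpl]$, and write $\tH_\Gamma$ for entropy under $\tP[\,\cdot\,|\,\Gamma]$. The indicator of $\Gamma$ has entropy at most $2\sqrt\varepsilon$. By conditional independence $\sU_j=\tH(F'_j\,|\,X_0,Y)$, and so
\begin{align*}
\sU_j&\le2\sqrt\varepsilon+(1-\varepsilon)\tH_\Gamma(F'_j\,|\,X_0,Y)+\varepsilon\,\tH_{\Gamma^\cmpl}(M'_j),\\
\sL_j&\ge(1-\varepsilon)\tH_\Gamma(F_j\,|\,X_0,Y).
\end{align*}
The two terms containing $\tH_\Gamma$ are equal by Lemma~\ref{lem:cut}(i). Since $\pi_e\ge\alpha$, a value of the report that lists $k$ links has unconditional probability at least $\alpha^k$. Entropy is at most the cross entropy with respect to the unconditional law, whence
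\begin{align*}
\varepsilon\,\tH_{\Gamma^\cmpl}(M'_j)&\le\log(1/\alpha)\,\tE\bigl[\abs{Q'_j}\,1_{\Gamma^\cmpl}\bigr]\\
&\le\log(1/\alpha)\bigl(\varepsilon\,\tE\abs{Q_0}^2\bigr)^{1/2}.
\end{align*}
The claim follows from Lemma~\ref{lem:cut}(ii), with $c=c_0/2$.
\end{IEEEproof}

\section{Overhead near the percolation threshold}\label{sec:crit}

Coding each message separately costs $\tH(M_0)$ per time step. The series \eqref{eq:main} shows how much is saved by using the earlier messages.

\begin{theorem}\label{thm:saving}
In the binary model, every report with $\chi<\infty$ satisfies
\[
I_2\sum_ep_0(e)^2\le\tH(M_0)-\sH(M)\le\frac{\lambda^2}{1-\lambda^2}\sum_ep_0(e)^{1+\eta},
\]
with $I_2$ as in \eqref{eq:I} and $\eta$ as in Lemma~\ref{lem:hyper}. The upper bound also holds for $\tH(F_0)-\sH(F)$, for every summary $F$.
\end{theorem}

\begin{IEEEproof}
Since $\sum_jr_j(e)=p_0(e)$, Theorem~\ref{thm:main} gives
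\[
\tH(M_0)-\sH(M)=\sum_e\sum_jr_j(e)\,I_j .
\]
By \eqref{eq:two} we have $r_j(e)\le p_0(e)^{1+\eta}$, and \eqref{eq:I} gives the upper bound. For the lower bound let $A:=\{x:e\in Q(x)\}$. Binary chains are reversible, so
\[
r_1(e)+r_2(e)\ge\tP[X_{-2},X_0\in A]=\norm{\bT1_A}_2^2\ge p_0(e)^2 ,
\]
and $I_1\ge I_2$ by data processing. Finally, $\tH(F_0)-\sU_j(F)$ equals $\tI(F_j;F_1,\dots,F_{j-1})$, which is at most the same quantity for $M$. Now let $j\to\infty$.
\end{IEEEproof}

Consider an infinite connected transitive graph of finite degree $\Delta$, with bond percolation threshold $p_c<1$. At each time the binary model is Bernoulli percolation with parameter $U$. We use three known facts \cite{AN,DT}: $\tE\abs{K_0}<\infty$ for $U<p_c$; $\tE\abs{K_0}^2\le(\tE\abs{K_0})^3$; and $\tE\abs{K_0}\to\infty$ as $U\uparrow p_c$. The cluster report has $\abs{Q_0}\le\Delta\abs{K_0}$. Hence Theorems~\ref{thm:main}, \ref{thm:rate} and~\ref{thm:summary} apply to it for all $U<p_c$.

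\begin{corollary}\label{cor:crit}
Suppose that the graph has no infinite cluster at $p_c$. Let $F$ be a summary of the cluster report that determines $K_t$, for instance one of the messages (a)--(c). If $U\uparrow p_c$ with $u,d$ bounded away from $0$ and $1$, then
\[
\sH(F)/\tH(F_0)\to1,
\]
and $\sH(F)/\tE\abs{K_0}$ is eventually bounded away from $0$ and $\infty$.
\end{corollary}

The hypothesis is classical for $\Z^2$ \cite{Grimmett}. According to the recent preprint \cite{OpenAI}, it holds for all the graphs considered here.

\begin{IEEEproof}
The numbers $\eta$ and $1-\lambda^2$ stay bounded below. Each $p_0(e)$ is at most its value at $U=p_c$. The critical cluster is finite, so for any $\delta>0$ this value exceeds $\delta$ for only a finite number $n_\delta$ of links. Thus
\[
\sum_ep_0(e)^{1+\eta}\le n_\delta+\delta^\eta\Delta\,\tE\abs{K_0},
\]
and Theorem~\ref{thm:saving} gives $\tH(F_0)-\sH(F)=o(\tE\abs{K_0})$.

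It remains to show that $\tH(F_0)$ is of order $\tE\abs{K_0}$. We have $\tH(F_0)\le\chi\log2\le\Delta\,\tE\abs{K_0}$. Conversely, a finite set $A$ of at least two nodes contains at least $\abs A/(\Delta+1)$ pairwise non-adjacent nodes. If $K_0=A$, each of them has an open link. These events are independent and have probability $1-D^\Delta$. Therefore
\[
\tH(F_0)\ge\tH(K_0)\ge\frac{(1-p_c)^\Delta}{\Delta+1}\bigl(\tE\abs{K_0}-1\bigr).
\]
\end{IEEEproof}

\section{Conclusion}

We have found the exact overhead of tracking the open cluster, or the shortest path tree, in any network of independent finite-state Markov links in which the expected number of links read is finite. The topology enters only through the gaps between successive readings of each link. In the setting of Corollary~\ref{cor:crit} the overhead grows like the mean cluster size, and the earlier messages save only a vanishing fraction of it.

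For the bare set of reachable nodes on a graph with cycles we have exponentially converging bounds but no explicit series. The constant $c$ in Theorem~\ref{thm:summary} is also small when $\chi$ is large. Better constants, and links that depend on each other, remain open problems.

\appendices

\section{Proof of Lemma \ref{lem:line}}\label{app:line}

Fix $m\ge0$ and put $a:=U^m$. Given that link $m+1$ is read at time $0$, let $\tau_m$ be the time since its previous reading. Then $p_{j-1}(m+1)=a\,\tP[\tau_m\ge j]$. With $q_k$ from \eqref{eq:renewal}, set
\[
B_m(z):=\sum_{k\ge0}(q_k-a)z^k .
\]
For $k\ge1$ we have $\abs{q_k-a}\le m\theta^{m-1}\abs\lambda^k$, where $\theta:=U+D\abs\lambda<1$. So $B_m$ is analytic near $[0,1]$, and $B_m\to1$ uniformly on $[0,1]$ as $m\to\infty$. In particular $C_1:=\sup_mB_m(1)<\infty$.

In terms of generating functions, \eqref{eq:renewal} reads
\begin{equation}\label{eq:gf}
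\sum_{k\ge0}\tP[\tau_m>k]z^k=\frac{1-\tE z^{\tau_m}}{1-z}=\frac1{a+(1-z)B_m(z)}
\end{equation}
for $0\le z<1$. Taking $z=\exp(-sa)$ with $s>0$ shows that $\tE\exp(-sa\tau_m)\to1/(1+s)$. Thus $a\tau_m$ converges in law to a standard exponential variable. The limit has a continuous distribution function, so
\begin{equation}\label{eq:unif}
\lim_{m\to\infty}\sup_j\bigl|\tP[\tau_m\ge j]-\exp(-jU^m)\bigr|=0 .
\end{equation}
Differentiating \eqref{eq:gf} and letting $z\uparrow1$ gives $\sum_kk\,\tP[\tau_m>k]=B_m(1)/a^2$. The left side is at least $\frac12j(j-1)\tP[\tau_m\ge j]$. Hence for $j\ge2$
\[
ja\,\tP[\tau_m\ge j]\le\min\{ja,\ 4C_1/(ja)\}.
\]

Fix $L>1$. By the last bound, the indices $m$ with $jU^m\notin[1/L,L]$ contribute $O(1/L)$ to $j\sum_ep_{j-1}(e)$, uniformly in $j$. The same holds for $\Psi(j)$. The number of remaining indices is bounded for fixed $L$, and they tend to infinity with $j$. By \eqref{eq:unif} their contributions to the two sums differ by $o(1)$. Let $j\to\infty$ and then $L\to\infty$. \hfill\IEEEQED

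\section{Proof of Lemma \ref{lem:hyper}}\label{app:hyper}

Let $\Pi_e$ be the matrix all of whose rows equal $\pi_e$, and let $\mathbf N_\rho:=\bigotimes_e(\rho\,\mathrm{Id}+(1-\rho)\Pi_e)$. We use the general hypercontractivity theorem \cite[Ch.~10]{OD}: on a finite product of finite probability spaces whose atoms all have mass at least $\alpha$, if $q>2$ and
\[
0\le\rho\le(q-1)^{-1/2}\alpha^{1/2-1/q},
\]
then $\norm{\mathbf N_\rho f}_2\le\norm f_{q'}$, where $1/q+1/q'=1$. By approximation the same holds for countable products.

Choose $q>2$ so close to $2$ that $\rho=1-\alpha$ is allowed. Put $\eta:=1/2-1/q$, so that $1/q'=1/2+\eta$. The matrices $\widetilde T_e:=(T_e-\alpha\Pi_e)/(1-\alpha)$ are stochastic and preserve $\pi_e$, and $\bT=(\bigotimes_e\widetilde T_e)\,\mathbf N_{1-\alpha}$. The first factor is a contraction on $L^2$. Hence $\norm{\bT^jf}_2\le\norm f_{q'}$ for all $j\ge1$.

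The left side of \eqref{eq:two} is at most $\norm{1_A}_2\norm{\bT^j1_A}_2$, and \eqref{eq:two} follows. For \eqref{eq:many}, let $g_0:=1$ and $g_k:=g^\eta\,\bT g_{k-1}$. The left side of \eqref{eq:many} equals $\tE\,g_j(X_0)\le\norm{g_j}_{q'}$. By H\"older's inequality,
\[
\norm{g_k}_{q'}\le\norm{g^\eta}_{1/\eta}\norm{\bT g_{k-1}}_2\le\bigl(\tE\,g(X_0)\bigr)^\eta\norm{g_{k-1}}_{q'},
\]
and we conclude by induction. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:cut}}\label{app:cut}

We combine the splitting of a Markov chain at regeneration times \cite{Nummelin} with an exchange of two copies, as in disagreement percolation \cite{vdB}. Infinitely many links never regenerate simultaneously, so each link is exchanged at its own time. We may assume $\chi>0$.

The law of $(X,X')$ has density
\[
\varrho:=1_{\{Y=Y'\}}/\mu(Y)
\]
with respect to the law of two independent copies, where $\mu$ is the law of $Y$. Put $\kappa:=\alpha^2$. Given $X$ and $X'$, \emph{mark} the points $(s,e)$, $1\le s\le j$, independently with probabilities
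\[
\frac{\kappa}{T_e(X_{s-1}(e),X_s(e))\;T_e(X'_{s-1}(e),X'_s(e))}\in[\kappa,1].
\]
For $1\le s\le j$ let $W_s:=Q_s\cup Q'_s$, which is almost surely finite. Call $t\in\{0,\dots,j-1\}$ a \emph{cut} if, for all $s\in(t,j]$ and all $e\in W_s$, the link $e$ has a mark at some time in $(t,s]$. Let $\Gamma$ be the event that there is a cut.

\subsection*{Proof of (i)}

On $\Gamma$ let $t$ be the largest cut. For each $e\in W_{t+1}\cup\dots\cup W_j$ let $s_e$ be the time of its first mark after $t$. Exchange $X_s(e)$ and $X'_s(e)$ for $s_e\le s\le j$, and leave all other states and all marks unchanged.

Nothing changes at times $s\le t$. At a time $s>t$ all links of $W_s$ are exchanged, because $t$ is a cut. By \eqref{eq:stop}, the reports $M_s$ and $M'_s$ are then exchanged as well. Hence the sets $W_s$, the cuts, the times $s_e$ and the density $\varrho$ are all unchanged. In particular the map is an involution of $\Gamma$, and it preserves each of the countably many events on which $t$ and the finite family $(s_e)$ are prescribed.

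We check that it preserves probability. Consider first two independent copies, marked by the same rule. Different links are then independent. For a single link, a marked step from a pair $(a,a')$ to a pair $(b,b')$ has probability $\kappa$, whatever the states. An unmarked step has probability $T_e(a,b)T_e(a',b')-\kappa$, which is symmetric in the two copies. So exchanging the copies from a marked step onwards does not change the probability of a marked trajectory. The involution therefore preserves the independent law on each of the above events. As $\varrho$ is invariant, it also preserves our law on $\Gamma$.

The involution fixes $X_0$ and, on $\{Y=Y'\}$, it fixes $Y$. It exchanges $F_j$ and $F'_j$ because $t<j$. This proves (i).

\subsection*{Proof of (ii)}

Condition on $X$ and $X'$, and reveal the marks backwards in time. Set $W_0:=\emptyset$, $N_j:=W_j$ and
\[
N_{s-1}:=W_{s-1}\cup\{e\in N_s:(s,e)\text{ is not marked}\}.
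\]
Then $N_s$ is determined by the marks after time $s$, and $s-1$ is a cut exactly when every link of $N_s$ is marked at time $s$. Given the later marks, this has probability at least $\kappa^{n_s}$, where $n_s:=\abs{N_s}$.

Let $A:=16\chi/\kappa$, and let $J$ be the number of $s\in[1,j]$ with $n_s>A$. Each of the other $j-J$ steps produces a cut with conditional probability at least $\kappa^A$. Therefore
\begin{equation}\label{eq:light}
\tP[\Gamma^\cmpl,\ J\le j/2]\le(1-\kappa^A)^{j/2}.
\end{equation}

To bound $J$, write $w_s:=\abs{W_s}$. Given the marks after time $s$, the mean of $A+n_{s-1}$ is at most
\begin{multline*}
A+(1-\kappa)n_s+w_{s-1}\\
\le(A+n_s)\exp\Bigl(-\frac\kappa2\,1_{\{n_s>A\}}\Bigr)\Bigl(1+\frac{w_{s-1}}A\Bigr).
\end{multline*}
Here we used that $n_s>A$ implies $n_s\ge(A+n_s)/2$. Iterate this from $s=1$ to $s=j$. Since $n_0\ge0$, $w_0=0$ and $n_j=w_j$, we obtain
\[
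\tE\bigl[\exp(\kappa J/2)\,\big|\,X,X'\bigr]\le\prod_{s=1}^j\Bigl(1+\frac{w_s}A\Bigr)\le ZZ',
\]
where $Z:=\prod_{s=1}^j(1+\abs{Q_s}/A)$. By Markov's inequality and $\min\{1,x\}\le x^{\eta/2}$,
\[
\tP[J>j/2\,|\,X,X']\le\exp(-\eta\kappa j/8)\,(ZZ')^{\eta/2}.
\]
Each copy has the original law. The Cauchy--Schwarz inequality and \eqref{eq:many} thus give
\[
\tE(ZZ')^{\eta/2}\le\tE Z^\eta\le(1+\chi/A)^{\eta j}\le\exp(\eta\kappa j/16).
\]
Hence $\tP[J>j/2]\le\exp(-\eta\kappa j/16)$. Together with \eqref{eq:light} this proves (ii). \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{AK} O.~Ajanki and A.~Knowles, ``Connection state overhead in a dynamic linear network,'' arXiv:cs/0510077, 2005.

\bibitem{Gallager} R.~G. Gallager, ``Basic limits on protocol information in data communication networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.

\bibitem{Cika} A.~Cika, M.-A. Badiu, J.~P. Coon, and S.~Etemadi Tajbakhsh, ``Entropy rate of time-varying wireless networks,'' arXiv:1811.02851, 2018.

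\bibitem{GW} G.~M. Gemelos and T.~Weissman, ``On the entropy rate of pattern processes,'' arXiv:cs/0504046, 2005.

\bibitem{KL} J.~Ku{\l}aga-Przymus and M.~Lema\'nczyk, ``Entropy rate of product of independent processes,'' arXiv:2004.07648, 2020.

\bibitem{Birch} J.~J. Birch, ``Approximations for the entropy for functions of Markov chains,'' \emph{Ann. Math. Statist.}, vol.~33, 1962.

\bibitem{Travers} N.~F. Travers, ``Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition,'' arXiv:1211.6181, 2012.

\bibitem{RvH} P.~Rebeschini and R.~van Handel, ``Phase transitions in nonlinear filtering,'' arXiv:1401.6450, 2014.

\bibitem{OSSS} R.~O'Donnell, M.~Saks, O.~Schramm, and R.~A. Servedio, ``Every decision tree has an influential variable,'' in \emph{Proc. 46th IEEE FOCS}, 2005.

\bibitem{KRT} P.~N. Karthik, K.~S. Reddy, and V.~Y.~F. Tan, ``Best arm identification in restless Markov multi-armed bandits,'' arXiv:2203.15236, 2022.

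\bibitem{Valiant} L.~G. Valiant, ``The complexity of enumeration and reliability problems,'' \emph{SIAM J. Comput.}, vol.~8, 1979.

\bibitem{Han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inform. and Control}, vol.~36, 1978.

\bibitem{AN} M.~Aizenman and C.~M. Newman, ``Tree graph inequalities and critical behavior in percolation models,'' \emph{J. Stat. Phys.}, vol.~36, 1984.

\bibitem{DT} H.~Duminil-Copin and V.~Tassion, ``A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model,'' \emph{Comm. Math. Phys.}, vol.~343, 2016.

\bibitem{Grimmett} G.~Grimmett, \emph{Percolation}, 2nd~ed. Springer, 1999.

\bibitem{OpenAI} OpenAI, ``No percolation at criticality on quasi-transitive graphs,'' preprint, github.com/openai/math, 2026.

\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

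\bibitem{Nummelin} E.~Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~43, 1978.

\bibitem{vdB} J.~van den Berg, ``A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet,'' \emph{Comm. Math. Phys.}, vol.~152, 1993.

\end{thebibliography}

\end{document}
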